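# Parallel machine scheduling with rejection and precedence constraints: the approximation threshold is 2.3102… under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ identical machines and $n$ jobs subject to precedence constraints. Any job may be rejected at a penalty, and the cost is the makespan plus the total penalty. List scheduling leads to a worst-case bound of 2 if either the precedence constraints or the rejection option is absent. When both are present, the best earlier bound known to us is 3. We give a heuristic, based on one minimum-cost flow computation, whose worst-case bound is below $\rho^*=1/(1-\Omega)=2.3102\ldots$, where $\Omega e^{\Omega}=1$. Our main result is that no smaller constant is possible when $m$ is part of the input. This assumes $\mathrm P\ne\mathrm{NP}$ and a hardness hypothesis for balanced cuts that follows from the Small-Set Expansion Hypothesis. Under the same assumptions we determine the whole trade-off between the factors lost on the makespan and on the penalty. We also show that the bound 2 survives for equal processing times but, under these assumptions, fails once they may differ by any fixed factor greater than 1.

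*Keywords:* Scheduling; Rejection; Precedence constraints; Worst-case bound; Hardness of approximation

## 1. Introduction

A producer with limited capacity has to decide both which work to keep and how to schedule it. Work that is declined or outsourced frees machine time but incurs a charge. Scheduling with rejection treats the two decisions as one optimization problem. A basic question is whether the added decision weakens the performance guarantees of classical scheduling.

The area is surveyed by Slotnick (2011) and by Shabtay, Gaspar, and Kaspi (2013). For independent jobs on identical machines, the classical guarantees survive. Bartal, Leonardi, Marchetti-Spaccamela, Sgall, and Stougie (2000) give a polynomial-time approximation scheme, and an $O(n\log n)$ heuristic with the list scheduling bound $2-\frac1m$. Their argument shows that this heuristic costs at most
$$\left(2-\tfrac1m\right)C+W \tag{1}$$
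whenever some solution has makespan $C$ and total penalty $W$. Ou, Zhong, and Wang (2015) start from (1) and reach the bound $1.5+\epsilon$ in near-linear time. They also remark on how much rejection complicates the design of good heuristics.

List scheduling was originally analyzed for jobs with precedence constraints (Graham, 1966), and in that setting the bound 2 is best possible. Svensson (2011) proved this under a variant of the Unique Games Conjecture, and a recent preprint (arXiv:2612.48269) obtains NP-hardness. For precedence constraints together with rejection, Zhang, Xu, Du, and Wu (2018) give 3-approximation algorithms, in a model that also allows delays. We know of no earlier lower bound above 2. With unlimited machines, rejection becomes the discrete time–cost trade-off of project scheduling (Skutella, 1998). The hardness results of Svensson (2013) and of Daboul, Held, and Vygen (2020) for that problem concern the cost of meeting an exact deadline.

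In this paper we close the gap between 2 and 3, subject to a complexity hypothesis. The model is as follows. There are $m\ge2$ identical machines and a set $J$ of $n$ jobs. Job $j$ has a processing time $p_j>0$ and a penalty $w_j>0$. An acyclic digraph $(J,E)$ is given, and $\prec$ denotes its transitive closure. A solution chooses a set $A\subseteq J$ of accepted jobs and schedules it without preemption. If $i,j\in A$ and $i\prec j$, then $j$ cannot start before $i$ completes. Thus a rejected job takes no time, but its predecessors still precede its successors. A solution with makespan $C$ and penalty $W=\sum_{j\notin A}w_j$ costs $Z=C+W$. We denote the problem by $P|prec,rej|C_{\max}+\sum w_j$.

With (1) in mind, we call a polynomial-time algorithm an *$(\alpha,\beta)$-heuristic* if its cost is at most $\alpha C+\beta W$ for every feasible solution with makespan $C$ and penalty $W$. Put
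$$\alpha^*(\beta)=1+\beta\ln\frac{\beta}{\beta-1}\qquad(\beta>1).$$
The equation $\alpha^*(\rho)=\rho$ has the unique root $\rho^*=1/(1-\Omega)=2.3102\ldots$, where $\Omega=0.5671\ldots$ satisfies $\Omega=\ln(1/\Omega)$.

Section 2 gives an $(\alpha^*(\beta),\beta)$-heuristic for every rational $\beta>1$, and a worst-case bound below $\rho^*$. It also recovers (1) for equal processing times. Section 3 contains the main result, a reduction from a gap version of the balanced cut problem. Suppose that this gap problem is NP-hard, as the Small-Set Expansion Hypothesis implies, and that $\mathrm P\neq\mathrm{NP}$. Then neither $\rho^*$ nor any point of the curve $\alpha^*$ can be improved when $m$ is part of the input. Under these assumptions, rejection raises the approximation threshold of Graham's problem from 2 to exactly $\rho^*$.

## 2. Heuristic

We present a heuristic **H** with two rational parameters $\beta>1$ and $\gamma$, where
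$$\gamma\ \ge\ \left(1-\frac1m\right)\beta\ln\frac{\beta}{\beta-1}. \tag{2}$$

The heuristic first allows jobs to be accepted in part. It then keeps the jobs whose accepted fraction reaches a threshold. The relaxation is a linear time–cost trade-off problem (Fulkerson, 1961), and the rounding follows Skutella (1998) and Hoogeveen, Skutella, and Woeginger (2003). The point to observe is that the rounding stretches chains but does not increase the expected total load. As in Ou et al. (2015), candidates are compared through upper bounds on their costs, so only one schedule is built.

The relaxation has variables $T$ and $s_j,c_j$ for $j\in J$. Write $y_j=(c_j-s_j)/p_j$. We minimize
$$\Lambda=\gamma T+\sum_{j\in J}\left(\frac{p_j}{m}\,y_j+\beta w_j(1-y_j)\right) \tag{3}$$
subject to
$$0\le s_j\le c_j\le T,\quad c_j-s_j\le p_j\quad(j\in J),\qquad c_i\le s_j\quad((i,j)\in E). \tag{4}$$
These are difference constraints, so the program is the dual of a minimum-cost flow problem with $O(n)$ nodes and $O(n+|E|)$ arcs. Let $\Lambda^*$ be its optimal value.

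**Lemma 1.** *If some solution has makespan $C$ and penalty $W$, then $\Lambda^*\le(1+\gamma)C+\beta W$.*

**Proof.** Set $T=C$. For an accepted job, let $s_j$ and $c_j$ be its start and completion times. For a rejected job, let $s_j=c_j$ be the largest completion time of an accepted job $i\prec j$, or 0 if there is none. Since $\prec$ is transitive, (4) holds. The accepted jobs have total length at most $mC$, and hence $\Lambda\le\gamma C+C+\beta W$. $\square$

Fix an optimal solution of (3)–(4). For $0<\theta\le1$, define $A_\theta=\{j:y_j\ge\theta\}$ and
$$U(\theta)=\left(1-\frac1m\right)\frac T\theta+\frac1m\sum_{j\in A_\theta}p_j+\sum_{j\notin A_\theta}w_j .$$

**Lemma 2.** *Accepting $A_\theta$ and applying list scheduling costs at most $U(\theta)$. Moreover, $U(\theta)\le\Lambda^*$ for some $\theta\in\{1\}\cup\{y_j:y_j>0\}$.*

**Proof.** By Graham (1966), the makespan of a list schedule is at most the average machine load plus $1-\frac1m$ times the length of a longest chain. Along a chain in $A_\theta$, the intervals $[s_j,c_j]\subseteq[0,T]$ have disjoint interiors, and $p_j\le(c_j-s_j)/\theta$. The chain therefore has length at most $T/\theta$. This proves the first claim.

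Now draw $\theta$ uniformly from $[1-\frac1\beta,1]$. Then $\mathbb E[1/\theta]=\beta\ln\frac\beta{\beta-1}$ and
$$\Pr[j\notin A_\theta]=\min\{1,\beta(1-y_j)\}.$$
This probability lies between $1-y_j$ and $\beta(1-y_j)$. In particular, $\Pr[j\in A_\theta]\le y_j$. With (2) we obtain $\mathbb E[U(\theta)]\le\Lambda^*$, so some $\theta$ has $U(\theta)\le\Lambda^*$. Rounding it up to the next member of $\{1\}\cup\{y_j:y_j>0\}$ leaves $A_\theta$ unchanged and does not increase $U$. $\square$

**Heuristic H.**

*Step 1.* Solve (3)–(4).

*Step 2.* Sort the values $y_j$. Using prefix sums, find the $\theta\in\{1\}\cup\{y_j:y_j>0\}$ that minimizes $U(\theta)$.

*Step 3.* Accept $A_\theta$ and apply list scheduling. Rejected jobs remain in the digraph as nodes that need neither time nor a machine.

Let $u_m\in(0,1)$ solve $u=(1-\frac1m)\ln\frac1u$, and put $\rho_m=1/(1-u_m)$. Then $\rho_2=1.743\ldots$, $\rho_3=1.937\ldots$, and $\rho_m$ increases to $\rho^*$.

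**Theorem 1.** *Heuristic **H** is a $(1+\gamma,\beta)$-heuristic. It uses one minimum-cost flow computation and $O(n\log n+|E|)$ further time. For any rational $\rho\ge\rho_m$, the choice $\beta=\rho$, $\gamma=\rho-1$ gives the worst-case bound $\rho$.*

**Proof.** The guarantee follows from Lemmas 1 and 2. Steps 2 and 3 need one sort, a heap of running jobs and one pass over $E$. For the stated parameters, (2) reads $u\ge(1-\frac1m)\ln\frac1u$ with $u=1-\frac1\rho$. This holds because $u\ge u_m$. $\square$

Since $\rho^*-\rho_m=\Theta(1/m)$, a number $\rho\in[\rho_m,\rho^*)$ can be chosen with $O(\log m)$ digits. Likewise, for fixed $\beta$ we can choose $\gamma$ with $1+\gamma\le\alpha^*(\beta)$.

**Proposition 1.** *If all processing times are equal, the guarantee (1) can be achieved in polynomial time.*

**Proof.** Scale the instance so that $p_j=1$, and solve (3)–(4) with $\beta=1$ and $\gamma=1-\frac1m$. The constraint matrix is totally unimodular, so we may take an integral optimum. Then every $y_j$ is 0 or 1, and $U(1)=\Lambda^*$. Lemma 1 and the first claim of Lemma 2 use neither (2) nor $\beta>1$, and together they give (1). $\square$

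## 3. Lower bound

We first describe the problem from which we reduce. A *weighted graph* consists of a finite set $V$, a probability distribution $\mu$ on $V$, and a symmetric probability distribution $\omega$ on $V\times V$. All probabilities are rational. For $S\subseteq V$, put
$$\partial(S)=\omega\{(u,v):u\notin S,\ v\in S\}.$$
For constants $b,Q,\phi$, problem $\mathrm{CUT}(b,Q,\phi)$ asks us to distinguish two cases.

- **Yes:** some $S$ with $b\le\mu(S)\le1-b$ has $\partial(S)\le\phi$.
- **No:** every $S$ with $1/Q\le\mu(S)\le1-1/Q$ has $\partial(S)\ge Q\phi$.

**Hypothesis BC.** *There is $b\in(0,\frac12]$ such that, for every $Q>1/b$, problem $\mathrm{CUT}(b,Q,\phi)$ is NP-hard for some rational $\phi\in(0,1]$.*

The Small-Set Expansion Hypothesis (Raghavendra & Steurer, 2010) concerns regular graphs with uniform $\mu$ and $\omega$. It asserts that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish whether some set of measure $\delta$ has $\partial(S)\le\eta\delta$, or all such sets have $\partial(S)\ge(1-\eta)\delta$.

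It implies Hypothesis BC. Indeed, by Theorem 3.5 of Raghavendra, Steurer, and Tulsiani (2012), it makes the following two cases NP-hard to distinguish for every sufficiently small $\phi>0$:

- some $S$ has $\mu(S)=\frac12$ and $\partial(S)\le\phi$;
- every $S$ has $\partial(S)\ge G_\phi(\mu(S))-\phi$.

Here $G_\phi(x)=\Pr[N_1\ge t>N_2]$, where $N_1,N_2$ are standard normal variables with correlation $1-\phi/2$, and $\Pr[N_1\ge t]=x$. On $[1/Q,1-1/Q]$ we have $G_\phi(x)\ge c\sqrt\phi$ for a constant $c=c(Q)>0$. For small $\phi$, the second case is therefore a No instance of $\mathrm{CUT}(\frac12,Q,\phi)$.

We now outline the reduction. Consider a bundle of parallel jobs of lengths $d,d+1,\ldots,P$. The shortest has penalty $d$, and each of the others has penalty 1. (Similar bundles appear in an integrality gap example in Daboul et al., 2020.) If the jobs must share one time window, then the length of the window plus the penalty is at least $P$.

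Suppose instead that each job has its own random window of mean length $d$. If the window of the job of length $p$ has length either $p$ or 0, that job fits with probability $d/p$, and the cost is much smaller. A sparse cut will provide such windows, by giving the bundles suitable time offsets. The same offsets spread a large additional load evenly over time, so that this load causes no delay. If there is no sparse cut, the precedence constraints force the bundles to advance together, and both savings disappear.

Section 3.1 turns the cut into monotone bits. Section 3.2 turns the bits into offsets. Section 3.3 builds the scheduling instance, and Section 3.4 draws the conclusions.

### 3.1. Monotone bits

A *layered graph* consists of finite probability spaces $X_0,\ldots,X_L$, with positive rational point probabilities, and of arcs from each $X_i$ to $X_{i+1}$. It is *$\delta$-expanding* if any two sets $F\subseteq X_i$ and $F'\subseteq X_{i+1}$ of measure at least $\delta$ are joined by an arc.

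Layered graphs of this kind were proposed for scheduling reductions by Bazzi and Norouzi-Fard (2015). The construction below uses words whose letters are sets of one or two vertices, and counts the letters that meet the cut. This idea is taken from arXiv:2612.48269. We give a full proof of the version we need, using the coupling method of Marton (1986).

**Lemma 3.** *Fix $b\in(0,\frac12]$, an integer $L\ge1$ and $q,\eta,\delta\in(0,1)$. There is $Q>1/b$ such that, for every fixed rational $\phi\in(0,1]$, an instance of $\mathrm{CUT}(b,Q,\phi)$ can be transformed in polynomial time into a layered graph $X_0,\ldots,X_L$ with the following properties.*

*(i) In the Yes case there are functions $\chi_i:X_i\to\{0,1\}$ such that $|\Pr[\chi_i=1]-q|\le\eta$, and $\chi_i(x)\le\chi_{i+1}(x')$ for every arc $(x,x')$.*

*(ii) In the No case the graph is $\delta$-expanding.*

**Proof.** We use positive rational constants $\lambda\le1$ and $\kappa\le\min\{\lambda,b/2\}$, and a constant $Q\ge1/\kappa$. They are fixed at the end, independently of $\phi$. Put $M=\lceil\lambda/(\kappa\phi)\rceil$ and $N=M^2$. Then
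$$\frac\lambda M\le\kappa\phi\le\frac{2\lambda}M,\qquad\frac1M\le\frac\kappa\lambda. \tag{5}$$

A *letter* is a subset of $V$ with one or two elements. The distribution $\nu_i$ produces

- the letter $\{v\}$ with $v\sim\mu$, with probability $1-\kappa$;
- the letter $\{u\}$ with $(u,v)\sim\omega$, with probability $\kappa(1-i/L)$;
- the letter $\{u,v\}$ with $(u,v)\sim\omega$, with probability $\kappa i/L$.

Let $X_i$ be the space of words of $N$ independent letters drawn from $\nu_i$. There is an arc from $x\in X_i$ to $x'\in X_{i+1}$ if $x_k\subseteq x'_k$ for all but at most $\lambda M$ positions $k$. Since $N$ is a constant, the construction takes polynomial time.

*The Yes case.* Let $S$ be the sparse cut, and let $f(x)$ be the number of letters of $x$ that meet $S$. On $X_i$, the variable $f$ is binomial with parameters $N$ and $\pi_i$, where
$$|\pi_i-\mu(S)|\le\kappa,\qquad \pi_i-\pi_0=\frac{i\kappa}L\,\partial(S).$$
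Thus $\pi_i\in[b/2,1-b/2]$. By (5), $0\le M(\pi_i-\pi_0)\le2\lambda$.

Let $v_i=\sqrt{\pi_i(1-\pi_i)}$, and let $z$ be the number that a standard normal variable exceeds with probability $q$. Define $\chi_i(x)=1$ if and only if
$$f(x)\ge N\pi_0+zMv_0-i\lambda M.$$
Every arc satisfies $f(x')\ge f(x)-\lambda M$, so $\chi_i(x)\le\chi_{i+1}(x')$.

After standardization, the threshold in layer $i$ equals
$$\frac{zv_0-i\lambda-M(\pi_i-\pi_0)}{v_i}=z+O(L\lambda+\kappa).$$
The Berry–Esseen theorem and (5) now give
$$|\Pr[\chi_i=1]-q|=O(L\lambda+\kappa/\lambda). \tag{6}$$
The hidden constants depend only on $b$ and $q$.

*The No case: one letter.* Let $\xi$ and $\xi'$ be distributions on letters. Write $D(\cdot\|\cdot)$ for relative entropy, and put
$$\Delta=\sqrt{D(\xi\|\nu_i)}+\sqrt{D(\xi'\|\nu_{i+1})},\qquad g_0=\frac{Q\lambda}{LM}.$$
We claim that letters $\ell\sim\xi$ and $\ell'\sim\xi'$ can be coupled so that
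$$\Pr[\ell\not\subseteq\ell']\le3\sqrt\kappa\,\Delta+\left(1+\frac1{g_0}\right)\Delta^2. \tag{7}$$

By the max-flow min-cut theorem, the smallest possible value of the left side is the maximum of $\xi(\mathcal U)-\xi'(\mathcal U)$ over families $\mathcal U$ of letters that are closed upward under inclusion. Fix such a family, and let $S=\{v:\{v\}\in\mathcal U\}$. Then
$$g:=\nu_{i+1}(\mathcal U)-\nu_i(\mathcal U)=\frac\kappa L\,\omega\{(u,v):\{u\}\notin\mathcal U,\ \{u,v\}\in\mathcal U\}\ge\frac\kappa L\,\partial(S)\ge0,$$
and
$$\xi(\mathcal U)-\xi'(\mathcal U)\le|\xi(\mathcal U)-\nu_i(\mathcal U)|+|\xi'(\mathcal U)-\nu_{i+1}(\mathcal U)|-g. \tag{8}$$

Any two distributions satisfy $\sum_\ell(\sqrt{\xi(\ell)}-\sqrt{\nu(\ell)})^2\le D(\xi\|\nu)$. With $t=\sqrt{D(\xi\|\nu)}$, the triangle inequality gives $|\sqrt{\xi(\mathcal E)}-\sqrt{\nu(\mathcal E)}|\le t$ for every event $\mathcal E$. Hence
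$$|\xi(\mathcal E)-\nu(\mathcal E)|\le\min\left\{2t,\ 2t\sqrt{\nu(\mathcal E)}+t^2\right\}. \tag{9}$$

Suppose first that $\kappa\le\mu(S)\le1-\kappa$. Then $\partial(S)\ge Q\phi$, and so $g\ge g_0$ by (5). By (9), the right side of (8) is at most $2\Delta-g_0\le\Delta^2/g_0$.

Otherwise, either $\mathcal U$ or its complement has measure at most $2\kappa$ under both $\nu_i$ and $\nu_{i+1}$. Applying (9) to that event bounds the right side of (8) by $2\sqrt{2\kappa}\,\Delta+\Delta^2$. This proves (7).

*The No case: whole words.* Let $F\subseteq X_i$ and $F'\subseteq X_{i+1}$ have measure at least $\delta$. Condition the measure of $X_i$ on $F$, and that of $X_{i+1}$ on $F'$. We generate words $x$ and $x'$ with these two laws, one position at a time.

At position $k$, let $\xi$ be the conditional law of $x_k$ given $x_1,\ldots,x_{k-1}$, and define $\xi'$ in the same way for $x'$. Draw $(x_k,x'_k)$ from the coupling in (7), and let $\Delta_k$ be the corresponding value of $\Delta$. Each word has its prescribed law, so $x\in F$ and $x'\in F'$ always hold.

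Each conditioned measure has relative entropy at most $\ln(1/\delta)$ with respect to the product measure. By the chain rule,
$$\sum_k\mathbb E[\Delta_k^2]\le K:=4\ln(1/\delta).$$
The Cauchy–Schwarz inequality then gives $\sum_k\mathbb E[\Delta_k]\le M\sqrt K$. By (5) and (7), the expected number of positions with $x_k\not\subseteq x'_k$ is at most
$$M\left(3\sqrt{\kappa K}+\frac{K\kappa}\lambda+\frac{KL}{Q\lambda}\right). \tag{10}$$

It remains to fix the constants. Choose $\lambda$, and then $\kappa$, so small that (6) is at most $\eta$ and $3\sqrt{\kappa K}+K\kappa/\lambda\le\lambda/2$. Then choose $Q\ge\max\{1/\kappa,\,2KL/\lambda^2\}$. Now (10) is at most $\lambda M$, so some outcome $(x,x')$ is an arc from $F$ to $F'$. $\square$

### 3.2. Offsets and rotations

Next we encode an offset as the position of the last 1 in a string of bits. The offset is monotone in the bits, and it can be changed in a controlled way by permuting the positions.

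Fix integers $1\le d<P$ and a number $\zeta\in(0,1)$. Put $q=\zeta/2$, and let $R$ be a multiple of $P!$ with $(1-q)^{R-1}\le\zeta/2$. Consider independent bits in positions $0,\ldots,R-1$, each equal to 1 with probability $q$. Let $a^*$ be the last position holding a 1, with $a^*=0$ if there is none.

**Lemma 4.** *We have $\Pr[a^*=0]\le\zeta$. For all integers $k\ge1$ and $c$,*
$$\left|\Pr[a^*>0,\ a^*\equiv c\ (\mathrm{mod}\ k)]-\frac1k\right|\le\zeta.$$

**Proof.** First, $\Pr[a^*=0]=(1-q)^{R-1}\le\zeta/2$. The probabilities of the values $R-1,R-2,\ldots,1$ form a decreasing sequence that starts at $q$. Extend it by zeros, number its terms from 0, and let $\Sigma_t$ be the sum of the terms with index congruent to $t$ modulo $k$. Comparing terms gives
$$\Sigma_0\ge\Sigma_1\ge\cdots\ge\Sigma_{k-1}\ge\Sigma_0-q.$$
Each sum is therefore within $q$ of their average $(1-\Pr[a^*=0])/k$. $\square$

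The number $R$ does not depend on the number of layers, which we may now choose freely.

**Lemma 5.** *Fix $b$, $L$ and $\delta$ as in Lemma 3. There is $Q>1/b$ such that, for every fixed rational $\phi\in(0,1]$, an instance of $\mathrm{CUT}(b,Q,\phi)$ can be transformed in polynomial time into a layered graph $Y_0,\ldots,Y_L$, together with measure-preserving permutations $g_d,\ldots,g_P$ of each layer. The map $g_d$ is the identity. In the No case the graph is $\delta$-expanding. In the Yes case there are functions $a_i:Y_i\to\{0,\ldots,R-1\}$ such that:*

*(a) $a_i(y)\le a_{i+1}(y')$ for every arc $(y,y')$;*

*(b) $a_i(g_py)\ge a_i(y)-d$ for all $y$ and $p$;*

*(c) $a_i(g_py)\ge a_i(y)-d+p$ whenever $a_i(y)>0$ and $(a_i(y)\bmod p)<d$;*

*(d) the law of $a_i$ is within total variation distance $\zeta/L$ of the law of $a^*$.*

**Proof.** Apply Lemma 3 with the above $q$, with $\eta=\zeta/(LR)$, and with $\delta'=\delta/R$ in place of $\delta$. Let $Y_i=X_i^R$, with the product measure and with positions numbered $0,\ldots,R-1$. Two tuples are joined by an arc if their entries are joined in every position.

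To define $g_p$, divide the positions into consecutive blocks of length $p$, and rotate each block downward by $d$. The entry in position $r$ thus moves to
$$r-d+p\quad\text{if }(r\bmod p)<d,\qquad\qquad r-d\quad\text{otherwise}.$$
This map preserves the product measure, and it is the identity for $p=d$.

In the No case, we show by induction on $k$ that subsets of $X_i^k$ and $X_{i+1}^k$ of measure at least $k\delta'$ are joined by an arc. The case $k=1$ is Lemma 3(ii). For $k>1$, call a first entry *heavy* if its section has measure at least $(k-1)\delta'$. In each of the two sets the heavy entries have measure at least $\delta'$, since otherwise the set would have measure below $k\delta'$. Join two heavy entries by an arc, and apply the induction hypothesis to their sections. The case $k=R$ gives $\delta$-expansion.

In the Yes case, let $a_i(y)$ be the last position $r$ with $\chi_i(y_r)=1$, or 0 if there is none. Property (a) follows from the monotonicity of the bits. If $a_i(y)=r>0$, then $a_i(g_py)$ is at least the position to which $y_r$ moves. This gives (b) and (c). If $a_i(y)=0$, then (b) is trivial. Finally, the $R$ bits $\chi_i(y_r)$ are independent, and their means are within $\eta$ of $q$. This gives (d). $\square$

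### 3.3. The scheduling instance

Fix integers $1\le d<P$ and $s\ge3$. Put $\zeta=1/(Ps)^2$, and let $R$ be as in Section 3.2. Apply Lemma 5 with
$$L=sR,\qquad\delta=1/s.$$
Write $\Pr(y)$ for the probability of a point $y$ in its layer. Set
$$n_0=P\sum_{i=0}^{L}|Y_i|,\qquad B=s^2n_0,\qquad m=(s+2)n_0,\qquad h=\sum_{p=d+1}^{P}\frac1p .$$

We represent the jobs as arcs of an acyclic network. For each $i\in\{0,\ldots,L\}$ and $y\in Y_i$ there are two nodes, $\mathrm{in}(i,y)$ and $\mathrm{out}(i,y)$. Each arc $(y,y')$ from $Y_i$ to $Y_{i+1}$ gives a *link* from $\mathrm{out}(i,y)$ to $\mathrm{in}(i+1,y')$. Links are not jobs.

The jobs are arranged in stages $i=0,\ldots,L-1$. Stage $i$ is *wide* if $s$ divides $i$, and *narrow* otherwise.

- A narrow stage has a job $(i,y,p)$ for each $y\in Y_i$ and $p\in\{d,\ldots,P\}$. This job leads from $\mathrm{in}(i,y)$ to $\mathrm{out}(i,g_py)$ and has length $p$. Its penalty is $\bar w_p\Pr(y)$, where $\bar w_d=d$ and $\bar w_p=1$ for $p>d$.
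- A wide stage has $\lceil B\Pr(y)\rceil$ jobs for each $y\in Y_i$. They lead from $\mathrm{in}(i,y)$ to $\mathrm{out}(i,y)$. Each has length $d$ and penalty $L(P+d)$.

We put $j\prec j'$ if the network has a directed path from the head of $j$ to the tail of $j'$. The instance has polynomial size, and all processing times lie in $[d,P]$. Note that $\sum_p\bar w_p=P$.

**Lemma 6.** *In the Yes case there is a solution with*
$$C\le L\left(d+\frac1s\right),\qquad W\le L\left(P-d-dh+\frac1s\right).$$

**Proof.** Assign times to the nodes by
$$\tau(\mathrm{in}(i,y))=id+a_i(y),\qquad\tau(\mathrm{out}(i,y))=(i+1)d+a_i(y).$$
By Lemma 5(a) and (b), $\tau$ does not decrease along any link or job.

Accept every job of a wide stage. Accept $(i,y,p)$ exactly when $a_i(y)>0$ and $(a_i(y)\bmod p)<d$. Start each accepted job at the time of its tail. It then completes no later than the time of its head; for narrow stages this is Lemma 5(c). Hence all precedence constraints hold, and the makespan is at most $Ld+R=L(d+1/s)$.

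We next check that $m$ machines suffice. All start and completion times are integers, so consider a slot $[t,t+1)$ with $t$ an integer. The jobs of $y$ in a wide stage $i$ run in this slot exactly when $a_i(y)$ belongs to
$$I_i=\{t-id-d+1,\ldots,t-id\}.$$
As $i$ ranges over the wide stages, the sets $I_i$ are disjoint and lie in the same $d$ residue classes modulo $sd$. By Lemma 5(d) and Lemma 4,
$$\sum_{i\text{ wide}}\Pr[a_i\in I_i]\le\zeta+\Pr\Big[a^*\in\bigcup_{i\text{ wide}}I_i\Big]\le2\zeta+d\left(\frac1{sd}+\zeta\right)\le\frac1s+\frac1{s^2}.$$
The jobs of the narrow stages and the roundings in $\lceil B\Pr(y)\rceil$ together account for at most $n_0$ further jobs. Thus at most $B(1/s+1/s^2)+n_0=m$ jobs run at any time. Assigning the jobs to free machines in order of their start times gives a feasible schedule.

Finally, fix a narrow stage $i$ and a length $p$. By the same two lemmas, the points $y$ for which $(i,y,p)$ is accepted have measure at least $d/p-(d+1)\zeta$. The penalty of the stage is therefore at most
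$$\sum_{p=d}^P\bar w_p\left(1-\frac dp\right)+P(d+1)\zeta\le P-d-dh+\frac1s .$$
There are at most $L$ narrow stages. $\square$

**Lemma 7.** *In the No case every solution has cost $Z\ge(1-2/s)^2L(P+d)$.*

**Proof.** The claim is clear if a job of a wide stage is rejected, so assume that all such jobs are accepted.

For a node $v$, let $\tau(v)$ be the largest completion time of an accepted job whose head is $v$ or has a path to $v$. Put $\tau(v)=0$ if there is no such job. Then $0\le\tau\le C$, and $\tau$ does not decrease along any link or job. Every accepted job runs between the times of its tail and its head.

Let $t_i$ be the largest number with
$$\Pr_{y\in Y_i}[\tau(\mathrm{in}(i,y))\ge t_i]\ge1-\delta.$$
For $i<L$ and every $t$, we have
$$\Pr_{y\in Y_i}[\tau(\mathrm{out}(i,y))\ge t]\ge\delta\quad\Longrightarrow\quad t_{i+1}\ge t. \tag{11}$$
Indeed, no arc leads from the set on the left to $\{y':\tau(\mathrm{in}(i+1,y'))<t\}$. By expansion, the latter set has measure below $\delta$.

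*Narrow stages.* Let $\hat p$ be the largest $p$ such that the points $y$ with $(i,y,p)$ accepted have measure at least $2\delta$. Put $\hat p=0$ if there is no such $p$.

Suppose that $\hat p>0$. Then a set of points $y$ of measure at least $\delta$ has both $\tau(\mathrm{in}(i,y))\ge t_i$ and $(i,y,\hat p)$ accepted. For these points, $\tau(\mathrm{out}(i,g_{\hat p}y))\ge t_i+\hat p$. Since $g_{\hat p}$ preserves measure, (11) gives $t_{i+1}\ge t_i+\hat p$. This inequality also holds when $\hat p=0$, because the arc $(i,y,d)$ leads from $\mathrm{in}(i,y)$ to $\mathrm{out}(i,y)$.

The penalty $W_i$ of the stage is at least
$$(1-2\delta)\sum_{p>\hat p}\bar w_p=(1-2\delta)(P-\hat p).$$
Therefore
$$t_{i+1}-t_i+W_i\ge(1-2\delta)P. \tag{12}$$

*Wide stages.* Put $x=(1-2\delta)Bd/m$. Let $F$ be the set of points $y$ with $\tau(\mathrm{in}(i,y))\ge t_i$ and $\tau(\mathrm{out}(i,y))<t_i+x$. The jobs of these points have total length at least $Bd\Pr(F)$, and they all run within $[t_i,t_i+x]$. Hence $Bd\Pr(F)\le mx$, that is, $\Pr(F)\le1-2\delta$.

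It follows that $\tau(\mathrm{out}(i,y))\ge t_i+x$ on a set of measure at least $\delta$. By (11),
$$t_{i+1}-t_i\ge x=(1-2\delta)\frac{s^2d}{s+2}. \tag{13}$$

There are $L/s$ wide stages and $L(1-1/s)$ narrow stages. Adding (12) and (13) over all stages, and using $t_L-t_0\le C$, we obtain
$$Z\ge(1-2\delta)L\left(\Big(1-\frac1s\Big)P+\frac{s}{s+2}\,d\right)\ge\left(1-\frac2s\right)^2L(P+d).\qquad\square$$

### 3.4. The threshold

The next theorem summarizes the reduction. It needs no complexity assumption.

**Theorem 2.** *Fix $b\in(0,\frac12]$, $\Gamma>1$ and $\epsilon>0$. There is $Q>1/b$ such that the following holds for every fixed rational $\phi\in(0,1]$. From an instance of $\mathrm{CUT}(b,Q,\phi)$ one can construct, in polynomial time, a number $T_0>0$ and an instance of $P|prec,rej|C_{\max}+\sum w_j$ with $p_{\max}\le\Gamma p_{\min}$, such that:*

*(i) in the Yes case, some solution has $C\le(1+\epsilon)T_0$ and $W\le(\Gamma-1-\ln\Gamma+\epsilon)T_0$;*

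*(ii) in the No case, every solution has $Z\ge(\Gamma+1-\epsilon)T_0$.*

**Proof.** Take $P=\lfloor\Gamma d\rfloor$ and $T_0=Ld$. As $d\to\infty$, we have $P/d\to\Gamma$ and $h\to\ln\Gamma$. For sufficiently large constants $d$ and $s$, the claims follow from Lemmas 6 and 7. $\square$

**Theorem 3.** *Assume Hypothesis BC (which the Small-Set Expansion Hypothesis implies) and $\mathrm P\ne\mathrm{NP}$. Then the following hold for $P|prec,rej|C_{\max}+\sum w_j$ when $m$ is part of the input.*

*(i) No polynomial-time algorithm has a constant worst-case bound below $\rho^*=2.3102\ldots$, even on instances with $p_{\max}\le1.77\,p_{\min}$.*

*(ii) For constants $\beta>1$ and $\alpha<\alpha^*(\beta)$, there is no $(\alpha,\beta)$-heuristic. There is no $(\alpha,1)$-heuristic for any constant $\alpha$.*

*(iii) For every fixed $\Gamma>1$, no polynomial-time algorithm has worst-case bound 2 on instances with $p_{\max}\le\Gamma p_{\min}$.*

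**Proof.** Take $b$ from Hypothesis BC. Suppose that an algorithm has a worst-case bound
$$\rho<\frac{\Gamma+1}{\Gamma-\ln\Gamma} \tag{14}$$
on instances with $p_{\max}\le\Gamma p_{\min}$. Choose $\epsilon>0$ with $\rho(\Gamma-\ln\Gamma+2\epsilon)<\Gamma+1-\epsilon$. Take $Q$ from Theorem 2, and then $\phi$ from Hypothesis BC. The algorithm returns a cost below $(\Gamma+1-\epsilon)T_0$ in the Yes case, and it cannot do so in the No case. Hence $\mathrm P=\mathrm{NP}$.

For (i), take $\Gamma=1/\Omega<1.77$. Then $\ln\Gamma=\Omega$, and the right side of (14) equals
$$\frac{1+\Omega}{1-\Omega^2}=\rho^*.$$

For (iii), we may assume that $\Gamma\le2$. Then $1+2\ln\Gamma>\Gamma$, so the right side of (14) exceeds 2.

For (ii), the same argument shows that an $(\alpha,\beta)$-heuristic must satisfy
$$\alpha+\beta(\Gamma-1-\ln\Gamma)\ge\Gamma+1$$
for every $\Gamma>1$. Take $\Gamma=\beta/(\beta-1)$. Then $\beta(\Gamma-1)=\Gamma$, and the inequality becomes $\alpha\ge1+\beta\ln\Gamma=\alpha^*(\beta)$. Finally, an $(\alpha,1)$-heuristic would be an $(\alpha,\beta)$-heuristic for every $\beta>1$, whereas $\alpha^*(\beta)\to\infty$ as $\beta\to1$. $\square$

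## 4. Concluding remarks

Under Hypothesis BC and $\mathrm P\ne\mathrm{NP}$, Theorems 1 and 3 show that the approximation threshold of $P|prec,rej|C_{\max}+\sum w_j$ is $1/(1-\Omega)$. One flow computation followed by list scheduling attains it. Under the same assumptions, guarantee (1), which loses nothing on the penalty, does not extend to precedence constraints with any constant in front of the makespan.

The hardness conclusions are conditional. The hypothesis enters only as the source of the reduction in Theorem 2, so any proof of Hypothesis BC would leave $\mathrm P\ne\mathrm{NP}$ as the sole assumption.

Two questions remain. Our instances use many machines, and we do not claim that $\rho_m$ is best possible for fixed $m$. Also, for $p_{\max}\le\Gamma p_{\min}$ with $1<\Gamma<1/\Omega$, the conditional lower bound $(\Gamma+1)/(\Gamma-\ln\Gamma)$ does not meet the upper bound $\rho^*$.

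## References

arXiv:2612.48269. *The approximation threshold for moldable precedence scheduling*. Preprint.

Bartal, Y., Leonardi, S., Marchetti-Spaccamela, A., Sgall, J., & Stougie, L. (2000). Multiprocessor scheduling with rejection. *SIAM Journal on Discrete Mathematics, 13*, 64–78.

Bazzi, A., & Norouzi-Fard, A. (2015). Towards tight lower bounds for scheduling problems. arXiv:1507.01906.

Daboul, S., Held, S., & Vygen, J. (2020). Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446.

Fulkerson, D. R. (1961). A network flow computation for project cost curves. *Management Science, 7*, 167–178.

Graham, R. L. (1966). Bounds for certain multiprocessing anomalies. *Bell System Technical Journal, 45*, 1563–1581.

Hoogeveen, H., Skutella, M., & Woeginger, G. J. (2003). Preemptive scheduling with rejection. *Mathematical Programming, 94*, 361–374.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory, 32*, 445–446.

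Ou, J., Zhong, X., & Wang, G. (2015). An improved heuristic for parallel machine scheduling with rejection. *European Journal of Operational Research, 241*, 653–661.

Raghavendra, P., & Steurer, D. (2010). Graph expansion and the unique games conjecture. In *Proceedings of the 42nd ACM Symposium on Theory of Computing*.

Raghavendra, P., Steurer, D., & Tulsiani, M. (2012). Reductions between expansion problems. In *Proceedings of the 27th IEEE Conference on Computational Complexity*. Theorem numbers refer to arXiv:1011.2586.

Shabtay, D., Gaspar, N., & Kaspi, M. (2013). A survey on offline scheduling with rejection. *Journal of Scheduling, 16*, 3–28.

Skutella, M. (1998). Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research, 23*, 909–929.

Slotnick, S. A. (2011). Order acceptance and scheduling: A taxonomy and review. *European Journal of Operational Research, 212*, 1–11.

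Svensson, O. (2011). Hardness of precedence constrained scheduling on identical machines. *SIAM Journal on Computing, 40*, 1258–1274.

Svensson, O. (2013). Hardness of vertex deletion and project scheduling. *Theory of Computing, 9*, 759–781.

Zhang, X., Xu, D., Du, D., & Wu, C. (2018). Approximation algorithms for precedence-constrained identical machine scheduling with rejection. *Journal of Combinatorial Optimization, 35*, 318–330.
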